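# Convergence and cycling of reference-based kurtosis optimization schemes for MISO equalization

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the reference-based schemes of Castella and Moreau for maximizing the kurtosis contrast. Those authors proved that the accumulation points of their basic scheme are stationary when the sources are i.i.d. with cumulants of one sign, and asked whether this assumption can be dropped. We answer the question for exact statistics and separators of finite length.**

**In general it cannot be dropped: there are invertible mixtures of complex i.i.d. sources on which the normalized scheme stays away from all stationary points, with probability arbitrarily close to one over the initialization. However, both signs are allowed if the separator can split the sources by sign and the covariance matrix has condition number below $3+2\sqrt2$. The i.i.d. condition can also be weakened to an inequality between cross-cumulants. Under these conditions, as under the original ones, the whole sequence of the basic scheme converges. For i.i.d. sources of arbitrary signs, a convolution matrix of full column rank and whitened observations, the limit is a separating filter for almost every initialization. The order of convergence is then at least $2\ell+1$, where $\ell$ is the number of line searches per reference update.**

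***Index Terms*—blind source separation, kurtosis, reference signal, global convergence, Rayleigh quotient**

## I. INTRODUCTION

### A. Generalities

One source can be extracted blindly from a convolutive mixture by maximizing the modulus of the kurtosis at the output of a multi-input/single-output (MISO) filter. Reference-based contrasts [2] freeze two of the four arguments of the cumulant, which makes the criterion quadratic. Castella and Moreau [1] alternate $\ell$ exact line searches on this criterion with an update of the reference. Only one cumulant matrix has to be estimated per update.

Their main result [1, Prop. 1] treats $\ell=1$. If the sources are i.i.d., their cumulants share one sign, and the iterates stay in a compact set, then every accumulation point is stationary. Two matters are left without proof in [1, Sec. III-C]. The first is whether the assumption on the sources is needed, and the simulations suggested that it is not. The second is whether the scheme reaches a separating filter rather than a saddle point. We know of no later work that settles either matter.

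More is known about other iterations. Monotone convergence of the super-exponential algorithm is established in [3]. A shift makes the symmetric power method monotone for any tensor [4], and convergence to second-order critical points from almost every start is proved in [5]. FastICA and gradient iteration recover a source from whitened data at a superlinear rate, whatever the signs [6], [7]. RobustICA [8] is monotone by construction, since its line search uses the kurtosis itself. Closest to the present setting, Bai and Lu [9, Thm. 3.2] prove that accumulation points of the self-consistent-field iteration are stationary. They require a convex objective and an exact eigenvector at each step, which here corresponds to a single sign and a fully solved inner problem. None of these results covers the schemes of [1] with both signs, where the kurtosis need not be monotone.

Our contributions are:

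- a convergence theorem that allows both signs and a class of non i.i.d. sources, with an explicit bound on the gradients and, for $\ell=1$, convergence of the whole sequence. Both signs require a splitting condition and a bound on the condition number (Proposition 1);
- convergence to a separating filter from almost every start, for i.i.d. sources and a convolution matrix of full column rank, if the observations are whitened or $\ell$ is large enough (Proposition 2);
- counterexamples showing that neither half of the original assumption can simply be deleted (Proposition 3).

The model is given in Section II and the results in Section III. Section IV presents the function that takes the place of the kurtosis in the ascent argument, and Section V concludes. The proofs are in Appendices A to D.

### B. Notations

Signals may be real or complex. We write $\mathcal C_z\{y\}=\mathrm{Cum}\{y(n),y(n)^*,z(n),z(n)^*\}$ and $\mathrm C\{y\}=\mathcal C_y\{y\}$. Gradients and angles refer to the real inner product $\langle \mathbf a,\mathbf b\rangle=\Re(\mathbf a^H\mathbf b)$. "Null" and "almost every" refer to Lebesgue measure.

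## II. MODEL AND ASSUMPTIONS

### A. Convolutive mixture

The $Q$ observations are obtained from $N$ sources by $\mathbf x(n)=\sum_p\mathbf M(p)\mathbf s(n-p)$, the series converging in $L^4$. Let $\underline{\mathbf x}(n)$ stack $\mathbf x(n),\dots,\mathbf x(n-D+1)$. A separator of length $D$ is a vector $\mathbf w$, with output $y(n)=\mathbf w^H\underline{\mathbf x}(n)$.

Let $\mathbf R=\mathbb E\{\underline{\mathbf x}(n)\underline{\mathbf x}(n)^H\}$. A component of $\mathbf w$ in $\ker\mathbf R$ affects neither outputs nor search directions, so filters are taken in the range of $\mathbf R$. We denote by $m$ the dimension of this range and by $\chi$ the condition number of $\mathbf R$ on it, and set
$$c=\frac{2\sqrt\chi}{1+\chi}.$$
Note that $c^2>1/2$ exactly when $\chi<3+2\sqrt2$.

### B. Assumptions on the sources

The following assumptions of [1] hold throughout.

**A1.** Each source is stationary, with zero mean, unit variance and a finite nonzero cumulant $\kappa_i=\mathrm C\{s_i\}$.

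**A2.** The source processes are mutually independent.

The assumption in question is:

**A3.** Each source is i.i.d., and all $\kappa_i$ have the same sign.

We use a weaker one.

**B1.** For each $i$ there is a sign $\nu_i\in\{\pm1\}$ such that any two finite impulse response (FIR) filterings $y,z$ of $s_i$ satisfy
$$0\le\nu_i\,\mathcal C_z\{y\}\le|\mathrm C\{y\}\,\mathrm C\{z\}|^{1/2}.$$

This inequality passes to $L^4$ limits. It holds for an i.i.d. source, since then $\mathcal C_z\{y\}=\kappa_i\sum_p|g_p|^2|h_p|^2$, where $g,h$ are the two impulse responses. It therefore holds for linear processes.

It also holds for some nonlinear processes. Let $s(n)=a(n)\zeta(n)$, where $\zeta$ is unit circular Gaussian white noise and $a$ is an independent real stationary process. Assume $\mathbb E\{a(n)^2\}=1$ and $\Gamma(n)=\mathrm{Cov}(a(0)^2,a(n)^2)\ge0$ for all $n$. Then
$$\mathcal C_z\{y\}=\sum_{p,q}\Gamma(p-q)\big(|g_p|^2|h_q|^2+g_pg_q^*h_p^*h_q\big)=\tfrac12\sum_{p,q}\Gamma(p-q)|g_ph_q+g_qh_p|^2 .$$
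The last expression is nonnegative. The middle one is a positive semidefinite bilinear form in $(gg^H,hh^H)$, which gives the upper bound in B1.

### C. Assumptions on the separator

Under B1, an output decomposes as $y=y_++y_-$, where $y_\pm$ is the contribution of the sources with $\nu_i=\pm1$. We use one of two further conditions where indicated.

**B2.** Whenever $y$ is the output of a separator of length $D$, so is $y_+$.

**B3.** Each source is i.i.d., and $\underline{\mathbf x}(n)=\mathbf H\,\underline{\mathbf s}(n)$, where $\underline{\mathbf s}(n)$ lists finitely many distinct source samples and $\mathbf H$ has full column rank.

B3 implies B1 and B2, and places no restriction on the signs. For i.i.d. sources, it holds for invertible instantaneous mixtures, and for FIR mixtures whose convolution matrix has full column rank. Under B3, $\kappa_j$ denotes the cumulant of the $j$th entry of $\underline{\mathbf s}(n)$, and $\bar\kappa=\max_j|\kappa_j|$. A filter is *separating* if its output is a multiple of one such entry.

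## III. SEPARATION METHOD

### A. Contrast function

For filters $\mathbf w,\mathbf v$ with outputs $y,z$, the reference-based and kurtosis criteria are
$$\mathcal I(\mathbf w,\mathbf v)=\left(\frac{\mathcal C_z\{y\}}{\mathbb E\{|y|^2\}\,\mathbb E\{|z|^2\}}\right)^2,\qquad\mathcal J(\mathbf w)=\mathcal I(\mathbf w,\mathbf w).$$
We write $\mathcal J_{\max}=\max\mathcal J$, and $\nabla_1$ for the gradient in the first argument.

### B. Optimization algorithm

The scheme of [1] is as follows, with $\ell$ standing for its parameter $l_{\max}$.

> **Algorithm Alg.2.** Choose $\mathbf v_0$ with unit output power. For $k=0,1,\dots$:
>
> 1. Set $\mathbf w\leftarrow\mathbf v_k$.
> 2. Repeat $\ell$ times: compute $\mathbf d=\nabla_1\mathcal I(\mathbf w,\mathbf v_k)$; find $\alpha\in\mathbb R$ maximizing $\mathcal I(\mathbf w+\alpha\mathbf d,\mathbf v_k)$; replace $\mathbf w$ by $\mathbf w+\alpha\mathbf d$, scaled to unit output power.
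> 3. Set $\mathbf v_{k+1}\leftarrow\mathbf w$.

**Alg.1** is the case $\ell=1$, and **Alg.0** is Alg.1 without the scaling. Ties are broken by any fixed rule. If the supremum is approached only as $|\alpha|\to\infty$, the new filter is $\mathbf d$.

***Proposition 1:*** Assume B1 and one of the following:

- (a) all $\nu_i$ are equal, in which case set $\gamma=1$;
- (b) B2 holds and $\chi<3+2\sqrt2$, in which case set $\gamma=1-1/(2c^2)$.

Then, for every initialization:

(i) For every $\ell\ge1$, the sequence $\mathcal J(\mathbf v_k)$ converges and
$$\sum_{k\ge0}\|\nabla\mathcal J(\mathbf v_k)\|^2\le\frac{32\,\|\mathbf R\|\,\mathcal J_{\max}^2}{\gamma c^2}.\tag{1}$$

(ii) For Alg.1, $\sum_k\|\mathbf v_{k+1}-\mathbf v_k\|<\infty$, and $\mathbf v_k$ converges to a stationary point of $\mathcal J$. The iterates of Alg.0 also converge to a stationary point.

***Proposition 2:*** Assume B3.

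(i) Let $\chi=1$. For every $\ell\ge1$ and almost every $\mathbf v_0$, the sequence $\mathbf v_k$ converges to a separating filter. If $j$ is the extracted entry and $\eta_k$ is the output power due to the other entries, then for all large $k$
$$\eta_{k+1}\le(3\bar\kappa/|\kappa_j|)^{2\ell}\,\eta_k^{2\ell+1}.\tag{2}$$

(ii) Let $\chi$ be arbitrary. For almost every $\mathbf v_0$ there is an $\ell_0$, depending on $\mathbf v_0$, such that for every $\ell\ge\ell_0$ the sequence $\mathbf v_k$ converges at least linearly to a separating filter.

***Proposition 3:*** Say that Alg.1 *fails* from $\mathbf v_0$ if $\liminf_k\|\nabla\mathcal J(\mathbf v_k)\|>0$.

(i) There are six complex i.i.d. sources and invertible instantaneous $6\times6$ mixtures $\mathbf M_\epsilon$, $\epsilon>0$, with the following property for $D=1$. If the initial filter is drawn from any fixed density on $\mathbb C^6$ and then scaled, the probability of failure tends to $1$ as $\epsilon\to0$.

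(ii) There are two complex, finite-alphabet Markov sources with $\kappa_1=\kappa_2>0$ such that, for the identity mixture and $D=2$, we have $\mathbf R=\mathbf I$ and Alg.1 fails from a nonempty open set of initializations.

### C. Comments

A3 implies case (a) of Proposition 1. For separators of finite length, Proposition 1 thus contains [1, Prop. 1]. It adds convergence of the whole sequence, and turns the boundedness of Alg.0 from a hypothesis into a conclusion. By (1), a gradient of norm at most $\delta$ occurs within $O(\delta^{-2})$ updates, with a constant that does not involve the dimension.

The condition $\chi=1$ can always be enforced by whitening $\underline{\mathbf x}(n)$, or equivalently by replacing $\mathbf d$ with $\mathbf R^{-1}\mathbf d$. This needs no additional statistic. The mixtures in Proposition 3(i) satisfy B3. On them, whitening changes nearly certain failure into almost sure separation.

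## IV. CONVERGENCE ISSUES

### A. One line search

Choose a linear bijection $\mathbf G$ from the range of $\mathbf R$ onto $\mathbb C^m$ (or $\mathbb R^m$) with $\mathbf G^H\mathbf G=\mathbf R$. We use the coordinates $\mathbf t=\mathbf G\mathbf v$ and $\mathbf g=\mathbf G\mathbf w$, in which unit power means unit norm. The matrix $\mathbf P=\mathbf G\mathbf G^H$ has condition number $\chi$.

Let $y_{\mathbf g}$ be the output associated with $\mathbf g$, and let $z=y_{\mathbf t}$. Define the Hermitian matrix $\mathbf A=\mathbf A(\mathbf t)$ by
$$\mathbf g^H\mathbf A\mathbf h=\mathrm{Cum}\{y_{\mathbf g},y_{\mathbf h}^*,z,z^*\}.$$
For unit vectors $\mathbf t,\mathbf g$, set
$$\rho=\mathbf g^H\mathbf A\mathbf g,\quad\mathbf r=\mathbf A\mathbf g-\rho\mathbf g,\qquad K=\mathbf t^H\mathbf A\mathbf t,\quad\sigma=\|\mathbf A\mathbf t-K\mathbf t\|.$$
Then $\mathcal I=\rho^2$, $\mathcal J=K^2$, and
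$$\mathbf G\mathbf d=4\rho\,\mathbf P\mathbf r,\qquad\nabla\mathcal J(\mathbf v)=8K\,\mathbf G^H(\mathbf A\mathbf t-K\mathbf t).\tag{3}$$
If $\rho=0$ or $\mathbf r=\mathbf 0$, the line search leaves $\mathbf g$ unchanged.

***Lemma 1:*** Let $\rho\ne0$ and $\mathbf r\ne\mathbf 0$. The line search returns an eigenvector $\mathbf g'$, for an eigenvalue $\rho'$ of largest modulus, of the compression of $\mathbf A$ to the real plane spanned by $\mathbf g$ and $\mathbf P\mathbf r$. One has $\mathbf g'=\pm(\mathbf g\cos\psi+\mathbf e\sin\psi)$, with $\|\mathbf e\|=1$, $\langle\mathbf e,\mathbf g\rangle=0$ and $|\psi|<\pi/2$, and
$$\rho'^2\ge\rho^2+c^2\|\mathbf r\|^2,\qquad|\rho'-\rho|\ge c\|\mathbf r\|\,|\tan\psi|.\tag{4}$$
If $|\tan\psi|<1/\chi$, the sign is $+$ and $\alpha$ is finite.

### B. Validity of the algorithms

In [1], the Cauchy–Schwarz inequality turns an increase of $\mathcal I$ into an increase of $\mathcal J$. With both signs, that inequality is available only within each sign. We therefore follow the two signs separately. For unit $\mathbf t$, let
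$$L_\pm(\mathbf t)=\pm\mathrm C\{z_\pm\}\ge0,\qquad\Lambda=\max(L_+,L_-),$$
so that $K=L_+-L_-$.

Let $\mathbf t'$ be the next reference, $y$ its output, and $\theta=\mathbf t'^H\mathbf A(\mathbf t)\mathbf t'$. Cumulants add over independent sources. Summing B1 over the sources of each sign and applying Cauchy–Schwarz gives
$$\theta=T_+-T_-,\qquad0\le T_\pm\le\sqrt{L_\pm(\mathbf t)L_\pm(\mathbf t')},\tag{5}$$
where $T_\pm=\pm\mathcal C_{z_\pm}\{y_\pm\}$.

***Proposition 4:*** Under the assumptions of Proposition 1, $\Lambda\le\sqrt{\mathcal J_{\max}}$ and $4L_+L_-\le\sigma^2$. If $K\ne0$, then for every $\ell\ge1$
$$\Lambda(\mathbf t)\Lambda(\mathbf t')\ \ge\ \theta^2\ \ge\ \Lambda(\mathbf t)^2+\gamma(\theta^2-K^2)\ \ge\ \Lambda(\mathbf t)^2+\gamma c^2\sigma^2.\tag{6}$$

Thus $\Lambda$ never decreases. Cancellation between the two signs lowers $|K|$ below $\Lambda$, but it also forces a large residual $\sigma$. When $c^2>1/2$, the first line search gains more from this residual than the cancellation has cost.

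### C. Renormalization

The question about A3 has to be read for the normalized scheme. In Alg.0 with finite steps, $\langle\mathbf v_k,\mathbf d\rangle=0$ gives
$$\|\mathbf v_{k+1}\|^2=\|\mathbf v_k\|^2+\|\mathbf v_{k+1}-\mathbf v_k\|^2 .$$
If these iterates are bounded, the steps tend to zero, and so does $\mathcal I(\mathbf v_{k+1},\mathbf v_k)-\mathcal J(\mathbf v_k)$. By (3) and (4), $\nabla\mathcal J(\mathbf v_k)\to0$ for any sources. Boundedness of Alg.0 is therefore a strong hypothesis, and it does not follow from the boundedness of Alg.1. In the examples of Proposition 3, Alg.0 diverges.

## V. CONCLUSION

Neither half of A3 can be deleted without replacement. The i.i.d. condition can be replaced by B1, and the sign condition by B2 together with $\chi<3+2\sqrt2$. Under B3 and after whitening, the schemes separate a source from almost every start, with order at least $2\ell+1$.

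We do not claim that $3+2\sqrt2$ is optimal, and we have not proved almost sure separation for fixed $\ell$ and $\chi>1$. The counterexamples use complex signals and $\ell=1$. Estimation errors are not considered.

## APPENDIX A
## PROOF OF PROPOSITION 1

An index $k$ denotes evaluation at $\mathbf t_k=\mathbf G\mathbf v_k$.

*Part (i).* As long as $K_k\ne0$, (6) gives $\Lambda_{k+1}\ge\Lambda_k$ and
$$\Lambda_{k+1}^2-\Lambda_k^2\ge2\Lambda_k(\Lambda_{k+1}-\Lambda_k)\ge2\gamma c^2\sigma_k^2.$$
The sum of $\sigma_k^2$ over these indices is at most $\mathcal J_{\max}/(2\gamma c^2)$. If some $K_k$ vanishes, the sequence is constant from then on and has zero gradient. By (3), $\|\nabla\mathcal J(\mathbf v_k)\|^2\le64\|\mathbf R\|\mathcal J_{\max}\sigma_k^2$, and (1) follows.

The other assertions are trivial if some $K_k$ vanishes, so assume none does. Then $\Lambda_k$ increases to some $\lambda>0$, $\sigma_k\to0$, and
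$$\mu_k:=\min(L_+,L_-)(\mathbf t_k)\le\sigma_k^2/(4\Lambda_0)\to0.$$
Hence $|K_k|=\Lambda_k-\mu_k\to\lambda$.

*The dominant sign settles.* Take $k$ so large that $\mu_i\sqrt{\mathcal J_{\max}}<\Lambda_0^2$ for all $i\ge k$. Suppose $\Lambda_k=L_+(\mathbf t_k)$; the other case is symmetric. By (5) and (6), $T_-<\Lambda_0\le|\theta_k|$, so $\theta_k>0$. Then (5) gives
$$L_+(\mathbf t_{k+1})\ge\theta_k^2/\Lambda_k\ge\Lambda_0>\mu_{k+1},$$
so $\Lambda_{k+1}=L_+(\mathbf t_{k+1})$. By induction and (6), we may assume that $\Lambda_k=L_+(\mathbf t_k)$ for all large $k$, and that
$$L_+(\mathbf t_k)\to\lambda,\quad L_-(\mathbf t_k)\to0,\quad K_k\to\lambda,\quad\theta_k\to\lambda.\tag{7}$$

*Part (ii).* Let $\ell=1$. For large $k$ we have $\theta_k+K_k\ge\Lambda_k$, so (6) and (4) give
$$\Lambda_{k+1}-\Lambda_k\ge\gamma(\theta_k-K_k)\ge\gamma c\,\sigma_k|\tan\psi_k|.\tag{8}$$

Let $\boldsymbol\Pi$ represent the map $z\mapsto z_+$. It is the identity in case (a). In case (b) it is an orthogonal projector, by B2 and because contributions of opposite signs are uncorrelated. By independence, the polynomial $\mathbf t\mapsto\mathrm C\{z_+\}$ has gradient $4\boldsymbol\Pi\mathbf A\mathbf t$. For large $k$ we have $|K_k|\le L_+(\mathbf t_k)$, so the gradient of $L_+$ along the unit sphere at $\mathbf t=\mathbf t_k$ satisfies
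$$\|\operatorname{grad}L_+\|^2=16\big(\|\boldsymbol\Pi\mathbf A\mathbf t\|^2-L_+^2\big)\le16\big(\|\mathbf A\mathbf t\|^2-K^2\big)=16\sigma_k^2.$$

We now follow the argument of Absil, Mahony and Andrews [10]. Since $L_+$ is analytic and the sphere is compact, the Łojasiewicz inequality provides $C>0$ and $a\in(0,1)$ with $|L_+-\lambda|^a\le C\|\operatorname{grad}L_+\|$ wherever $|L_+-\lambda|$ is small. Put $h_k=\lambda-\Lambda_k$. If $h_k=0$, then $\sigma_k=0$ and the sequence stops. Otherwise, for large $k$, concavity and (8) yield
$$h_k^{1-a}-h_{k+1}^{1-a}\ge(1-a)\frac{h_k-h_{k+1}}{h_k^a}\ge\frac{(1-a)\gamma c}{4C}|\tan\psi_k|.$$
Thus $\sum_k|\psi_k|<\infty$. By Lemma 1, $\|\mathbf t_{k+1}-\mathbf t_k\|\le|\psi_k|$ for large $k$. The sequence therefore has finite length, and its limit is stationary by (1).

The iterates of Alg.0 are positive multiples of those of Alg.1. For large $k$, a step multiplies their norm by $1/\cos\phi_k$, where $\phi_k$ is the angle between consecutive filters. Finite length gives $\sum_k\phi_k<\infty$, so the product of these factors converges. ∎

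## APPENDIX B
## PROOF OF PROPOSITION 2

Take $\mathbf G=\mathbf H^H$. With $p_j=|t_j|^2$ and $u_j=\kappa_jp_j$, we have $\mathbf A(\mathbf t)=\operatorname{diag}(u_1,\dots,u_m)$. The separating filters correspond to the coordinate axes.

### A. Local convergence and part (ii)

***Lemma 2:*** For any $\chi$ there is $\delta>0$, independent of $\ell$, with the following property. If $p_j\ge1-\delta$ at some reference, the sequence converges at least linearly to a point of the $j$th axis.

*Proof:* By symmetry take $j=1$ and $\kappa_1>0$. Put $\eta(\mathbf g)=1-|g_1|^2$ and suppose $\eta(\mathbf t)\le\delta$. Then $u_1=\kappa_1(1+O(\delta))$ and $|u_i|\le\bar\kappa\delta$ for $i\ne1$. For every unit $\mathbf g$,
$$\Delta(\mathbf g):=u_1-\rho=\kappa_1\eta(\mathbf g)(1+O(\delta)).$$
If $\eta(\mathbf g)\le2\delta$, we also have
$$\|\mathbf r\|^2\ge\sum_{i\ne1}(u_i-\rho)^2|g_i|^2=\kappa_1^2\eta(\mathbf g)(1+O(\delta)).$$
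For small $\delta$, $|\rho'|\ge\rho$ forces $0<\rho'\le u_1$. By (4),
$$\rho'-\rho\ge c^2\|\mathbf r\|^2/(2u_1)\ge c^2\Delta(\mathbf g)/3.$$
So each line search multiplies $\Delta$ by at most $1-c^2/3$. All inner iterates then satisfy $\eta\le2\delta$, and $\eta(\mathbf t')\le(1-c^2/4)\eta(\mathbf t)$.

Moreover, (4) gives $|\tan\psi|\le\Delta/(c\|\mathbf r\|)=O(\sqrt{\eta(\mathbf g)})$ at every nontrivial step. The sign in Lemma 1 is thus $+$. Summing a geometric series gives $\|\mathbf t'-\mathbf t\|=O(\sqrt{\eta(\mathbf t)})$, and the lemma follows. ∎

For almost every $\mathbf v_0$, we have $K_0\ne0$ and the $u_j$ are distinct. Run the inner loop indefinitely with the reference $\mathbf t_0$. By (4), the residuals tend to zero, so the inner iterates approach the set of eigenvectors of $\mathbf A(\mathbf t_0)$. These eigenvectors are separating, which is the principle behind [2]. Lemma 2 therefore applies to $\mathbf t_1$ for all large $\ell$, and (ii) is proved.

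### B. The whitened iteration

From now on $\chi=1$, so the search plane is spanned by $\mathbf g$ and $\mathbf A\mathbf g$. Let $\tau$ be the eigenvalue of the compression that is discarded, and put $\pi(u)=(u-\rho')(u-\tau)$. By the Cayley–Hamilton theorem for the compression,
$$\mathbf g'\propto(\mathbf A-\tau\mathbf I)\mathbf g,\tag{9}$$
and $\pi(\mathbf A)\mathbf g$ is orthogonal to the plane.

Hence $\pi$ is the monic orthogonal polynomial of degree two for the measure with *nodes* $u_j$ and *weights* $|g_j|^2$. A line search multiplies the weights by $(u_j-\tau)^2$ and normalizes them. This view of gradient steps as transformations of a measure goes back to Akaike [11].

Call $\mathbf p=(p_j)$ *regular* if all $p_j>0$, the $u_j$ are distinct, and $K\ne0$.

***Lemma 3:*** If every $\mathbf p_k$ is regular, then $\mathbf v_k$ converges to a separating filter.

*Proof:* Case (b) of Proposition 1 applies, and we may assume (7). Since $\sigma_k\to0$, any accumulation point of $\mathbf p_k$ satisfies $\kappa_jp_j=\lambda$ on its support. There are finitely many such points. The entries with $\kappa_j<0$ tend to zero, and by (5) and (7),
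$$\sum_{\kappa_j>0}\kappa_j(p_{k+1,j}-p_{k,j})^2\le L_+(\mathbf t_k)+L_+(\mathbf t_{k+1})-2\theta_k\to0.$$
So $\mathbf p_k$ converges to one of these points, $\mathbf p^*$, with support $S$. If $|S|=1$, Lemma 2 concludes. Suppose $|S|\ge2$.

For large $k$ we have $K_k>3\lambda/4$, $u_j>3\lambda/4$ on $S$, and $|u_j|<\lambda/4$ off $S$. Every nontrivial line search then has $\tau<\rho<\rho'$ and $\rho\ge K_k$. We claim that it does not decrease the conditional mean
$$\rho_S(\mathbf g)=\sum_{j\in S}u_j|g_j|^2\Big/\sum_{j\in S}|g_j|^2.$$

- If $\tau\le\lambda/2$, the multiplier $(u-\tau)^2$ increases with $u$ over the nodes in $S$. The claim follows from Chebyshev's sum inequality.
- If $\tau>\lambda/2$, then $\pi(u_j)>0$ off $S$. Since $\pi$ has mean zero, its conditional mean on $S$ is at most zero. By convexity $\pi(\rho_S(\mathbf g))\le0$, so $\rho_S(\mathbf g)\le\rho'$. Also $\rho'\le\rho_S(\mathbf g')$, because the nodes off $S$ lie below those in $S$.

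Let $\mathbf q_k$ be the restriction of $\mathbf p_k$ to $S$, scaled to have sum one. The claim gives
$$\sum_S\kappa_jq_{k,j}q_{k+1,j}\ge\sum_S\kappa_jq_{k,j}^2.$$
By Cauchy–Schwarz, $f(\mathbf q_k)=\sum_S\kappa_jq_{k,j}^2$ is eventually nondecreasing. But $\mathbf q_k\to\mathbf p^*$, which is the unique minimizer of the strictly convex function $f$ on the simplex over $S$. Hence $\mathbf q_k=\mathbf p^*$ for large $k$. The nodes in $S$ then coincide, contradicting regularity. ∎

### C. Almost every trajectory is regular

***Lemma 4:*** If $m\ge3$, then for almost every $\mathbf p_0$ all $\mathbf p_k$ are regular.

*Proof:* We regard $\mathbf p$ as defined up to a positive factor. Let $U_m$ be the set of positive $\mathbf p$ with at least three distinct nodes. Prescribe, for each of the $\ell$ line searches, whether the upper or the lower root is discarded. This defines $2^\ell$ maps of the form
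$$F(\mathbf p)_j=p_j\,q(u_j)^2,\qquad q(u)=\prod_{l=1}^{\ell}(u-\tau_l).$$
At a regular point, the algorithm applies one of them.

A line search removes at most one node from the support. It removes none if there are exactly three, because the roots of $\pi$ then strictly interlace the nodes [12]. So at least three nodes always remain, and the roots are simple. Thus $F$ is analytic on $U_m$, and also near boundary points where three distinct nodes have positive weight.

We show that the Jacobian of $F$ does not vanish identically on any component of $U_m$. Then $F$ is a local diffeomorphism outside a null set, so preimages of null sets are null. The nonregular points form a null set, and the lemma follows by induction on $k$.

*The case $m=3$.* Take a point in a given component, and label the entries so that $|u_3|$ is smallest. Decreasing $p_3$ keeps the point in the component. The component therefore contains $\mathbf p=(1,x,\epsilon)$ for $x$ in an interval and small $\epsilon>0$, with distinct limiting nodes $\kappa_1,\kappa_2x,0$. Write $X\simeq Y$ if $X/Y$ is analytic at $\epsilon=0$ and its value there is the square of a rational function of $x$ that does not vanish on the interval.

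Suppose each current weight $W_i$ is $\epsilon^{n_i}$ times a nonvanishing analytic function, and one exponent $n_h$ is strictly larger than the others. This holds initially, with $h=3$. Heine's formula [12] reads
$$\pi(u)=\frac{\sum_{i<j}W_iW_j(u_i-u_j)^2(u-u_i)(u-u_j)}{\sum_{i<j}W_iW_j(u_i-u_j)^2}.$$
The term without the index $h$ dominates. So the roots are analytic at $\epsilon=0$ and tend to the other two nodes. Label these so that $\rho'\to u_a$ and $\tau\to u_b$. Evaluating $\pi$ at $u_b$ gives
$$u_b-\tau=\frac{W_h}{W_b}\,\frac{(u_a-u_h)^2(u_b-u_h)}{(u_a-u_b)^2}\,(1+O(\epsilon)).$$
The new unnormalized weights therefore satisfy
$$W_a'\simeq W_a,\qquad W_h'\simeq W_h,\qquad W_b'\simeq W_h^2/W_b.$$
The exponent $2n_h-n_b$ is now strictly the largest, so the argument can be repeated.

The substitution $W_b\mapsto W_h^2/W_b$ is an involution, is homogeneous of degree one, and preserves $\simeq$. Undoing the $\ell$ substitutions gives a diffeomorphism $\Psi$ of the positive projective plane such that
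$$\Psi\circ F(1,x,\epsilon)=\big(1,\ xf_1(x)^2(1+O(\epsilon)),\ \epsilon f_2(x)^2(1+O(\epsilon))\big),$$
with $f_1,f_2$ nonzero rational functions. At $\epsilon=0$ its Jacobian is $(xf_1^2)'f_2^2$. This is not identically zero, since $xf_1^2$ has odd order at $x=0$ and cannot be constant.

*The case $m\ge4$.* The set $U_m$ is connected, because it is obtained from the positive cone by removing finitely many subspaces of codimension $m-2\ge2$. The function $q(u_m)$ is not identically zero on $U_m$. Indeed, by interlacing it is nonzero at a boundary point supported on three indices, including $m$, with distinct nodes.

On the face $p_m=0$, $F$ reduces to the corresponding map for $m-1$ entries. By induction, its Jacobian $\mathcal D(\tilde{\mathbf p})$ is nonzero on some open subset of the face. Near a point of that subset, the last coordinate of $F$ is $C(\tilde{\mathbf p})p_m^n+O(p_m^{n+1})$, with $n\ge1$ and $C\not\equiv0$. The Jacobian of $F$ is then
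$$nC(\tilde{\mathbf p})\mathcal D(\tilde{\mathbf p})p_m^{n-1}+O(p_m^n),$$
which is not identically zero. ∎

### D. Proof of part (i)

The map $\mathbf v_0\mapsto\mathbf p_0$ pulls null sets back to null sets. For $m\ge3$, Lemmas 3 and 4 therefore give convergence to a separating filter. For $m=2$, the first line search from a regular point already reaches an axis, by (9). The case $m=1$ is trivial.

For the rate, take $j=1$ and $\kappa_1>0$, so that $|u_i|\le\bar\kappa\eta_k$ for $i\ne1$. For large $k$ the lower root is discarded, and Cauchy's interlacing theorem gives $|\tau|\le\bar\kappa\eta_k$. By (9), each line search multiplies $\eta/(1-\eta)$ by at most
$$\left(\frac{2\bar\kappa\eta_k}{u_1-\bar\kappa\eta_k}\right)^2.$$
Since $u_1\to\kappa_1$, this proves (2). ∎

## APPENDIX C
## PROOF OF PROPOSITION 3

### A. A two-dimensional system

Let
$$\mathbf B=\frac1{\sqrt6}\begin{pmatrix}1&1&1&1&\sqrt2&0\\1&-1&i&-i&0&\sqrt2\end{pmatrix},\qquad(\kappa_1,\dots,\kappa_6)=\big(-1,-1,\tfrac56,\tfrac12,\tfrac23,\tfrac23\big).$$
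Note that $\mathbf B\mathbf B^H=\mathbf I$. Let $s_j$ be i.i.d., with modulus $\sqrt{2+\kappa_j}$ with probability $1/(2+\kappa_j)$ and modulus zero otherwise, and with an independent phase uniform on $\{\pm1,\pm i\}$. It has unit variance and cumulant $\kappa_j$. Consider first the observations $\mathbf B\mathbf s$.

To a unit $\mathbf w\in\mathbb C^2$ associate the unit vector
$$\boldsymbol\beta=\big(2\Re(w_1^*w_2),\ 2\Im(w_1^*w_2),\ |w_1|^2-|w_2|^2\big)\in\mathbb R^3.$$
Then $|\mathbf w^H\mathbf w'|^2=(1+\boldsymbol\beta\cdot\boldsymbol\beta')/2$. The normalized columns of $\mathbf B$ correspond to the six signed coordinate vectors. For a reference $\mathbf w$ and a filter $\mathbf w'$, summing over the sources gives
$$54\,\mathcal C_z\{y\}=1+\tfrac12\beta_2+\boldsymbol\beta'\cdot\mathbf h,\qquad\mathbf h=\big(-3\beta_1,\ 2\beta_2+\tfrac12,\ 2\beta_3\big).\tag{10}$$

The cumulant matrix $\mathbf A_0(\mathbf w)$ thus has eigenvalues $(1+\beta_2/2\pm\|\mathbf h\|)/54$. If $\beta_1\ne0$, the upper one has strictly larger modulus. If also $\nabla\mathcal J\ne0$, Alg.1 returns its eigenvector, by (9). Hence $\boldsymbol\beta'=\mathbf h/\|\mathbf h\|$.

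In the coordinates $\boldsymbol\xi=(\beta_2,\beta_3)/|\beta_1|$, this step reverses the sign of $\beta_1$ and applies the map
$$\boldsymbol\xi\mapsto\tfrac23\boldsymbol\xi+\tfrac16\sqrt{1+\|\boldsymbol\xi\|^2}\,(1,0).\tag{11}$$
The map (11) multiplies distances by a factor between $1/2$ and $5/6$. Its fixed point $\boldsymbol\xi^*=(1/\sqrt3,0)$ corresponds to the cycle $\boldsymbol\beta=(\pm\sqrt3/2,1/2,0)$.

On this cycle $K=-1/216$ and $|\mathbf w^H\mathbf w'|=1/2$. So $\mathbf w$ is not an eigenvector of $\mathbf A_0(\mathbf w)$, and $\nabla\mathcal J\ne0$. The zero set of $\nabla\mathcal J$ is therefore null, by analyticity. Since (11) is bi-Lipschitz, almost every trajectory avoids this set and satisfies $\boldsymbol\xi_k\to\boldsymbol\xi^*$.

### B. Proof of part (i)

Complete $\mathbf B$ to a unitary matrix with four rows $\mathbf B'$, and set
$$\mathbf M_\epsilon=\begin{pmatrix}\mathbf B\\\epsilon\mathbf B'\end{pmatrix}.$$
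Write a filter as $(\mathbf w,\boldsymbol\omega)\in\mathbb C^2\times\mathbb C^4$. Positive scaling does not affect the iteration, so we normalize by $\|\mathbf w\|=1$.

At $\epsilon=0$ we keep track of $\boldsymbol\omega$, although it has no effect on the output. The gradient is $(\mathbf d,\mathbf 0)$ with $\mathbf w^H\mathbf d=0$. Thus $\mathbf w$ follows (11), and
$$\|\boldsymbol\omega'\|=\|\boldsymbol\omega\|/\|\mathbf w+\alpha\mathbf d\|=|\mathbf w^H\mathbf w'|\,\|\boldsymbol\omega\|.$$
One step is jointly continuous in $(\epsilon,\mathbf w,\boldsymbol\omega)$ near any point with $\epsilon=0$, $\beta_1\ne0$ and $\nabla\mathcal J\ne0$. Indeed, the output power is there positive definite on the search plane, the two eigenvalues have different moduli, and $\alpha$ is finite.

Consider the compact set
$$\Omega=\{\|\boldsymbol\xi-\boldsymbol\xi^*\|\le\delta,\ \|\boldsymbol\omega\|\le1\}.$$
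For small $\delta$ and $\epsilon=0$, the gradient does not vanish on $\Omega$, and the image of $\Omega$ satisfies $\|\boldsymbol\xi-\boldsymbol\xi^*\|\le5\delta/6$ and $\|\boldsymbol\omega\|\le2/3$. By continuity, for all small $\epsilon$ the set $\Omega$ is invariant and $\|\nabla\mathcal J\|$ is bounded below on it. Alg.1 fails on any trajectory that enters $\Omega$.

At $\epsilon=0$, almost every trajectory has $\boldsymbol\xi_k\to\boldsymbol\xi^*$ and $\boldsymbol\omega_k\to\mathbf 0$. It reaches the interior of $\Omega$ after finitely many steps, all taken at points of continuity. The same initialization therefore reaches $\Omega$ for all small $\epsilon$. By Fatou's lemma, the probability of failure tends to one.

### C. Proof of part (ii)

The two entries of $\mathbf B\mathbf s$ have the same law, because $s_5$ and $s_6$ do and each source law is invariant under multiplication by $i$. Hence there is a stationary Markov chain on a finite alphabet whose pairs of consecutive samples have the law of $\mathbf B\mathbf s$. It has zero mean and unit variance, and its cumulant is $1/18$ by (10).

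Take two independent copies as sources, with the identity mixture and $D=2$. Then $\mathbf R=\mathbf I$. Let $\mathbf w,\boldsymbol\omega\in\mathbb C^2$ be the filters acting on the two sources, scaled so that $\|\mathbf w\|=1$. The cumulant matrix is $\mathbf A_0(\mathbf w)\oplus\mathbf A_0(\boldsymbol\omega)$, with $\mathbf A_0(\boldsymbol\omega)=O(\|\boldsymbol\omega\|^2)$. Formula (9) uses only $\chi=1$, so the next filter is proportional to
$$\big((\mathbf A_0(\mathbf w)-\tau\mathbf I)\mathbf w,\ (\mathbf A_0(\boldsymbol\omega)-\tau\mathbf I)\boldsymbol\omega\big).$$

Near the cycle, $\tau$ depends smoothly on the moments $\mathbf t^H\mathbf A^j\mathbf t$, $0\le j\le3$. It therefore differs from the lower eigenvalue of $\mathbf A_0(\mathbf w)$ by $O(\|\boldsymbol\omega\|^2)$. On the cycle the eigenvalues are $17/216$ and $-7/216$, and the first block above has norm $(24/216)\,|\mathbf w^H\mathbf w'|=12/216$.

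If $\|\boldsymbol\xi-\boldsymbol\xi^*\|\le\delta$ and $\|\boldsymbol\omega\|\le\delta$, it follows that
$$\|\boldsymbol\xi'-\boldsymbol\xi^*\|\le\tfrac56\delta+O(\delta^2),\qquad\|\boldsymbol\omega'\|\le\big(\tfrac7{12}+O(\delta)\big)\delta.$$
For small $\delta$, this compact neighborhood of the cycle is invariant and contains no stationary point. ∎

## APPENDIX D
## PROOFS OF LEMMA 1 AND PROPOSITION 4

### A. Proof of Lemma 1

We have $\langle\mathbf r,\mathbf g\rangle=0$, and the Kantorovich inequality [13] states that $\langle\mathbf r,\mathbf P\mathbf r\rangle\ge c\|\mathbf r\|\|\mathbf P\mathbf r\|$. Let $\mathbf e$ be the normalized component of $\mathbf P\mathbf r$ orthogonal to $\mathbf g$. In the basis $(\mathbf g,\mathbf e)$, the compression of $\mathbf A$ is
$$\begin{pmatrix}\rho&b\\b&\mathbf e^H\mathbf A\mathbf e\end{pmatrix},\qquad b=\langle\mathbf e,\mathbf r\rangle\ge\frac{\langle\mathbf P\mathbf r,\mathbf r\rangle}{\|\mathbf P\mathbf r\|}\ge c\|\mathbf r\|.$$
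By (3), the search line, including its point at infinity, meets every direction in this plane. The line search therefore selects an eigenvalue $\rho'$ of largest modulus.

The norm of the matrix is at least that of its first column, so $\rho'^2\ge\rho^2+b^2$. Since $b\ne0$, the eigenvector has a nonzero first entry, and its first equation gives $\rho'-\rho=b\tan\psi$. This proves (4).

Finally, $\langle\mathbf w,\mathbf d\rangle=0$ by scale invariance. Hence $\langle\mathbf g,\mathbf P^{-1}\mathbf g'\rangle=\langle\mathbf w,\mathbf w'\rangle\ge0$, with equality exactly when $\alpha$ is infinite. If $|\tan\psi|<1/\chi$, then $\langle\mathbf g,\mathbf P^{-1}(\mathbf g\cos\psi+\mathbf e\sin\psi)\rangle>0$, which gives the last assertion. ∎

### B. Proof of Proposition 4

In case (a), $\Lambda=|K|$ and $L_+L_-=0$, so the first two assertions hold.

In case (b), $z_+$ and $z_-$ are separator outputs of power at most one, so $\Lambda\le\sqrt{\mathcal J_{\max}}$. The signal $z_+-z_-$ is also an output, and it has unit power. Let $\tilde{\mathbf t}$ be its coordinate vector. By independence,
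$$\|\mathbf A\mathbf t\|\ge\tilde{\mathbf t}^H\mathbf A\mathbf t=\mathrm{Cum}\{z_+-z_-,z^*,z,z^*\}=L_++L_-.$$
Hence $\sigma^2=\|\mathbf A\mathbf t\|^2-(L_+-L_-)^2\ge4L_+L_-$.

Now let $K\ne0$. By (5), $|\theta|\le\max(T_+,T_-)$, which gives the first inequality of (6). The first line search starts from $\mathbf g=\mathbf t$, and later ones do not decrease $\rho^2$. So (4) yields $\theta^2-K^2\ge c^2\sigma^2$, which is the last inequality.

The middle inequality is an equality in case (a). In case (b),
$$\Lambda^2-K^2\le2L_+L_-\le\frac{\sigma^2}{2}\le\frac{\theta^2-K^2}{2c^2},$$
and therefore $\theta^2-\Lambda^2\ge\gamma(\theta^2-K^2)$. ∎
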